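# Carry Sampling: Exact Markov Trajectories with Error Rates of Every Order in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Array-RQMC drives $N$ copies of a Markov chain with dependent seeds, so that each copy keeps its law while their average becomes more accurate. Its established mean squared error rates fall short of $N^{-2}$ and deteriorate with the state dimension. We show that neither limitation is inherent in coupling trajectories. Our sampler draws seeds one binary digit at a time and carries the rounding error of each digit into the probabilities of other chains' digits. Every trajectory has the exact law, and no statistic has more than 25 times its Monte Carlo variance. Under a feature coverage condition, the plain average is as accurate, up to a constant factor and a negligible term, as if the best control variate built from up to $N/\mathrm{polylog}\,N$ features had been subtracted. For value functions of mixed smoothness $r$ and state densities bounded below, the mean squared error is $N^{-1-2r}$ up to logarithms, in every dimension and uniformly in the horizon. This exponent is minimax optimal. Without coverage, the same sampler attains $N^{-2}\log^3N$, and no exact coupling can guarantee a better exponent. As an application, we estimate natural policy gradients at every polynomial rate in smooth models, without a critic.

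## 1 Introduction

Policy gradient methods estimate their updates by averaging over simulated trajectories (Williams, 1992; Kakade, 2001). With $N$ independent trajectories, the mean squared error (MSE) is of order $1/N$. Randomized quasi-Monte Carlo (RQMC) reduces this error by making the trajectories dependent (Arnold et al., 2022). Each trajectory remains a valid sample, so the learning algorithm needs no modification.

Array-RQMC (L'Ecuyer et al., 2008) is designed for long horizons. At each step it sorts the chains by state and matches them to a fresh low-discrepancy point set. Variances near $N^{-2}$ are often observed (L'Ecuyer et al., 2018), but much less has been proved (Ho & Owen, 2026). The known rates are $N^{-3/2}$ for certain one-dimensional chains (L'Ecuyer et al., 2008) and $o(1/N)$ with the Hilbert sort (Gerber & Chopin, 2015). In dimension $d$, Li et al. (2022) obtain $N^{-1-4/(d(d+4))}$ with resampling, and Du et al. (2026) obtain $N^{-1-1/(d+2)}$ for Metropolis–Hastings under additional hypotheses.

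Our starting point is Anonymous (n.d.), which combines Array-RQMC with natural actor-critic. It states the rate $(\log N)^{2d}/N^2$ for finite models, with $d$ the seed dimension, plus a nonvanishing term caused by the critic's Bellman residual. The proof of its Lemma 12 applies the scrambled-net bound to individual summands, whose variances do not decay, and so does not establish that rate. The paper nevertheless raises a basic question: how accurate can the plain average of $N$ exact trajectories be made by coupling their seeds?

Balancing methods offer an alternative to sorting (Deville & Tillé, 2004; Harshaw et al., 2024; Bansal & Jiang, 2025; Cytrynbaum, 2026). Their general guarantees stop at $N^{-2}$, because rounding a single sign moves an average by order $1/N$. Higher orders are available for ordinary integrals, where the whole point set can be designed (Dick, 2011; Ercan, 2026). Applied to entire trajectories, these rules need smoothness in all seeds jointly, and their dimension grows with the horizon. An array sampler must instead choose seeds for states that it did not design. Regression control variates can also converge quickly (Portier & Segers, 2019), but they replace the estimator.

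### 1.1 Our Contribution

We introduce *carry sampling*, which uses no weights, no resampling and no extra simulator calls. It sees only features of the current states, and knows neither the dynamics nor the rewards. Theorem 1 proves exactness and the variance comparison with Monte Carlo. Our main result, Theorem 4, is an oracle inequality on arbitrary state spaces. It resembles the ridge bound of Harshaw et al. (2024), except that its penalty can be smaller than any power of $1/N$. Theorem 7 deduces the rate $N^{-1-2r}$ in every dimension. Theorem 8 shows that $N^{-2}$ is a true barrier when coverage fails. Theorem 9 treats natural policy gradients.

Passing rounding errors to later decisions is the principle of sigma-delta quantization (Daubechies & DeVore, 2003). Biasing a coin against an accumulated imbalance is familiar from discrepancy theory (Alweiss et al., 2021). Our coverage condition is of the type used for least squares and kernel quadrature (Cohen et al., 2013; Bach, 2017). What is new, to our knowledge, is a carry from coarse digits to fine digits that leaves the law of every chain unchanged.

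## 2 Background

Let $X_0$ be deterministic and let

$$X_{t+1}=\Lambda_t(X_t,U_t),\qquad 0\le t<T,$$

with independent seeds $U_t$ uniform on $[0,1]$. The state spaces $\mathcal X_t$ are standard Borel spaces, $\mathcal X_0$ is a point, and all maps are measurable. A transition that needs $d_u$ seeds counts as $d_u$ steps, of which the first $d_u-1$ only append their seed to the state.

The return is $R=\sum_t c_t(X_t,U_t)$, with bounded rewards $c_t$. Put

$$Q_t(x,u)=\mathbb E\Big[\sum_{\tau\ge t}c_\tau(X_\tau,U_\tau)\,\Big|\,X_t=x,\ U_t=u\Big],\qquad g^\circ(x,u)=g(x,u)-\int_0^1g(x,v)\,dv .$$

Telescoping the Bellman equation gives

$$R-\mathbb ER=\sum_tQ_t^\circ(X_t,U_t).\tag{1}$$

An *exact coupling* is a joint law of $N\ge2$ trajectories, each of which has the law above. We write $\widehat R_N$ for the average of their returns. Vectors have the Euclidean norm and matrices the operator norm.

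We use two inequalities for a martingale $(S_j)$ that starts at zero. If it is real and its increments lie in predictable intervals of deterministic lengths $2v_j$, then (Hoeffding, 1963)

$$\mathbb P\big(\max_j|S_j|\ge\delta\big)\le2\exp\Big(-\frac{\delta^2}{2\sum_jv_j^2}\Big).\tag{2}$$

If it consists of symmetric $m\times m$ matrices, with increments of norm at most $A$ and predictable quadratic variation at most $\sigma^2I$, then (Tropp, 2011)

$$\mathbb P\big(\max_j\|S_j\|\ge\delta\big)\le2m\exp\Big(-\frac{\delta^2/2}{\sigma^2+A\delta/3}\Big).\tag{3}$$

## 3 Carry Sampling

The inputs are feature maps $\phi_t:\mathcal X_t\times[0,1]\to\mathbb R^m$ and an integer depth $L$.

**Assumption 1.** The features satisfy $\|\phi_t\|\le1$ and are $\beta$-Lipschitz in the seed, with $\beta\ge1$. The depth satisfies $2^L\ge N^2m\beta^2$.

We locate each seed by repeatedly bisecting the circle $\mathbb T=\mathbb R/\mathbb Z$. The usual tent map, $\operatorname{fold}(y)=2\operatorname{dist}(y,\mathbb Z)$, sends the uniform law on $\mathbb T$ to the uniform law on $[0,1]$. Write $\tilde g=g\circ\operatorname{fold}$ and $a_k=2^{-k-1}$, and define

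$$\Delta_kg(y)=\frac1{2a_k}\Big(\int_y^{y+a_k}\tilde g-\int_{y-a_k}^y\tilde g\Big).$$

A chain at level $k$ is confined to an arc $[y-a_k,y+a_k]$. Choosing one half by a sign $\epsilon$ changes the average of $\tilde g$ over the arc by $\epsilon\Delta_kg(y)$. Consecutive levels are related by

$$\Delta_kg(y)=\tfrac12\Delta_{k+1}g(y-a_{k+1})+\Delta_{k+1}g(y)+\tfrac12\Delta_{k+1}g(y+a_{k+1}).\tag{4}$$

Indeed, both sides equal $(g_3+g_4-g_1-g_2)/4$, where $g_1,\dots,g_4$ are the averages of $\tilde g$ over the four quarters of the arc. Thus finer signs can cancel the effect of a coarser sign. The middle term of (4) is unavailable on a fixed dyadic grid, which is why each chain receives its own random centre.

### 3.1 The Algorithm

Let $h_{t,k}(x,y)=\Delta_k[\phi_t(x,\cdot)](y)$, so that $\|h_{t,k}\|\le1$.

---

**Algorithm 1: Carry sampling at step $t$**

**Stage 1.** Each chain $i$ independently draws a uniform centre $Y_i\in\mathbb T$ and a uniform team label in $\{1,2\}$. Its level is $k_i=0$ and its bias is $b_i=0$.

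**Stage 2.** Run the rounds $(1,0),(2,0),(1,1),(2,1),\dots,(1,L),(2,L)$. In round $(\iota,k)$, team $\iota$ is the set $\mathsf S$ of *senders*, and the other team is the set $\mathsf R$ of *receivers*.

(i) Fix $h_i=h_{t,k_i}(X_{t,i},Y_i)$ for the round. Put $M_{\mathsf S}=\sum_{j\in\mathsf S}h_jh_j^\top$ and $M_{\mathsf R}=\sum_{i\in\mathsf R}h_ih_i^\top$.

(ii) Let $\hat\lambda$ be the least $\lambda\in\{2^{-L},2^{-L+1},\dots\}$ for which

$$M_{\mathsf S}\preceq16(M_{\mathsf R}+\lambda I),\qquad h_i^\top(M_{\mathsf R}+\lambda I)^{-1}h_i\le2^{-10}/L\quad(i\in\mathsf R).\tag{5}$$

Set $W_{ij}=h_i^\top(M_{\mathsf R}+\hat\lambda I)^{-1}h_j$ for $i\in\mathsf R$ and $j\in\mathsf S$. In the last round, set $W=0$ instead.

(iii) For each sender $j$ in turn:

- Let $\chi_j=1$ if $|b_i|<1/4$ for all receivers, and $\chi_j=0$ otherwise.
- Draw $\epsilon_j\in\{-1,1\}$ with mean $b_j$, and put $\xi_j=\epsilon_j-b_j$.
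- Carry the error: $b_i\leftarrow b_i-\chi_jW_{ij}\xi_j$ for all receivers $i$.
- Set $Y_j\leftarrow Y_j+\epsilon_ja_{k+1}$, $k_j\leftarrow k+1$ and $b_j\leftarrow0$.

**Stage 3.** Independently draw $Z_i$ uniformly from $[Y_i-a_{L+1},Y_i+a_{L+1}]$. Advance chain $i$ with the seed $U_{t,i}=\operatorname{fold}(Z_i)$.

---

Let $\mathbf H$ have rows $h_i^\top$ for $i\in\mathsf R$, and let $M=M_{\mathsf R}+\hat\lambda I$. By (5),

$$WW^\top\preceq\mathbf HM^{-1}M_{\mathsf S}M^{-1}\mathbf H^\top\preceq16\,\mathbf HM^{-1}\mathbf H^\top\preceq16I.$$

The last bound and the diagonal entries of the middle bound give

$$\|W\|\le4,\qquad\sum_jW_{ij}^2\le\frac1{64L}.\tag{6}$$

A carry therefore changes a bias by at most $1/4$. Hence $|b_i|\le1/2$ always, and the algorithm is well defined. Receivers start each round with bias zero. Conditioning on the start of the round and applying (2) and (6), we obtain

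$$\mathbb P(\chi_j=0\text{ for some sender }j\text{ in the round})\le2N\exp(-2L).\tag{7}$$

Every $\lambda\ge\max(N,2^{10}L)$ satisfies (5), so

$$\hat\lambda\le2\max(N,2^{10}L).\tag{8}$$

A step takes $O(L^2(N+m)^3)$ arithmetic operations and $O(NL)$ evaluations of $h$.

The *record* $\omega_i$ of chain $i$ lists its own labels, initial centres, signs and final points over all steps. The *reference law* of a record is its law when all biases are held at zero. Under that law, the centre at each level is uniform and independent of the state and label, and the final point is conditionally uniform on the current arc. In particular, the seeds are independent and uniform.

**Theorem 1.** *Run Algorithm 1 at every step.*

*(a) Given the history of the whole array at the start of any step, each record continues according to the reference law. In particular, the coupling is exact.*

*(b) Every square-integrable real function $F$ of a record satisfies*

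$$\operatorname{Var}\Big(\frac1N\sum_iF(\omega_i)\Big)\le\frac{25}N\operatorname{Var}F(\omega_1).$$

*Proof.* First let $F$ be bounded, and reveal the draws of the array one at a time. Let $F_i$ be the reference conditional expectation of $F$ given the current part of record $i$. If the chain's next draw is a sign, write the two possible next values of $F_i$ as $F_i^\pm=F_i\pm\partial F_i$. Otherwise put $\partial F_i=0$. Define

$$P_i=F_i+b_i\,\partial F_i .$$

In Stages 1 and 3 all biases vanish, and a draw by chain $i$ changes only $P_i$, by a reference martingale increment. In Stage 2, the sign of sender $j$ changes $P_j$ by $\xi_j\partial F_j$ and each receiver's $P_i$ by $-\chi_jW_{ij}\xi_j\partial F_i$. The coefficients of $\xi_j$ are predictable, and $\xi_j$ has conditional mean zero. Hence each $P_i$ is a martingale. It ends at $F(\omega_i)$ and equals $F_i$ at the start of each step, which proves (a).

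The sign of sender $j$ changes $\sum_iP_i$ by $\xi_jK_j$, where

$$K_j=\partial F_j-\chi_j\sum_{i\in\mathsf R}W_{ij}\,\partial F_i.\tag{9}$$

Here every $\partial F$ has its value from the start of the round. By (6) and the inequality $(x+y)^2\le5x^2+\frac54y^2$,

$$\sum_{j\in\mathsf S}K_j^2\le5\sum_{j\in\mathsf S}(\partial F_j)^2+20\sum_{i\in\mathsf R}(\partial F_i)^2.\tag{10}$$

The conditional variance of $\xi_j$ is at most one. Each sign appears in (10) once for a sender and at most once for a receiver. By (a), the expectations of all these terms, and of the squared increments in Stages 1 and 3, may be computed under the reference law. Under that law, the squared increments of one record have total expectation $\operatorname{Var}F$. Orthogonality of martingale increments now gives (b). Truncation extends it to square-integrable $F$. $\square$

The same martingale is defined when $F$ takes values in the symmetric matrices. Inequality (10) then holds in the semidefinite order: apply it to each coordinate of $Fv$, for a fixed vector $v$, and sum.

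## 4 Analysis of Carry Sampling

### 4.1 General Features

The accuracy of a carry is governed by $\hat\lambda$, so we must show that the Gram matrices in (5) concentrate despite the dependence between chains.

**Lemma 2.** *Condition on the array at the start of step $\tau$. Let $F$ be an $m\times m$ matrix function of a record through step $t\ge\tau$, where $t-\tau+1\le\ell$. Suppose that $0\preceq F\preceq\rho I$ with $\rho=2^{-16}/(\ell L^2)$, and that $S=\sum_iF(\omega_i)$ has conditional mean $\bar S\preceq I$. Under Assumption 1,*

$$\mathbb P\big(\|S-\bar S\|\ge1/2\big)\le2m\exp(-4L).$$

*Proof.* Stop the martingale $\sum_iP_i-\bar S$ when its norm first reaches $1/2$. Call Stage 1, Stage 3 and each round a *phase*. Since $L\ge2$, there are at most $\ell(2L+4)\le4\ell L$ phases. Every phase that begins before stopping begins with $\sum_iP_i\preceq\frac32I$.

In Stages 1 and 3, the increment of chain $i$ has norm at most $\rho$ and conditional second moment at most $\rho P_i$. Such a phase contributes at most $\frac32\rho I$ to the predictable quadratic variation.

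At the start of a round, $|b_i|\le1/2$ gives $P_i\succeq\frac14(F_i^++F_i^-)$. Therefore

$$(\partial F_i)^2\preceq\tfrac12\big((F_i^+)^2+(F_i^-)^2\big)\preceq\tfrac\rho2(F_i^++F_i^-)\preceq2\rho P_i.$$

By (10), $\sum_jK_j^2\preceq60\rho I$. The round thus contributes at most $60\rho I$, and its increments have norm at most $2\sqrt{60\rho}\le16\sqrt\rho$.

We may apply (3) with $\delta=1/2$, $\sigma^2=240\rho\ell L\le2^{-8}/L$ and $A=2^{-4}/L$. Since $\sigma^2+A/6\le1/(32L)$, the claim follows. $\square$

For an integer $\ell\ge1$, let $\mathcal P_{t,\ell}$ be the set of laws of $X_t$ obtained by starting the chain from an arbitrary law at step $\max(t-\ell+1,0)$. When $\ell>t$, it contains only the true law of $X_t$. Define

$$\Sigma_{t,k}(\nu)=\iint h_{t,k}(x,y)h_{t,k}(x,y)^\top\,dy\,\nu(dx).$$

We call $\lambda\ge2^{-L}$ *admissible at step $t$* if, for some $\ell$,

$$h_{t,k}(x,y)^\top\Big(\frac N2\Sigma_{t,k}(\nu)+\lambda I\Big)^{-1}h_{t,k}(x,y)\le\frac{2^{-16}}{\ell L^2}\tag{11}$$

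for all $\nu\in\mathcal P_{t,\ell}$, all $k\le L$ and all $x,y$. The value $\lambda=2^{16}L^2$ is always admissible, with $\ell=1$. The algorithm does not need to know which values are admissible.

**Lemma 3.** *Under Assumption 1, let $\lambda$ be admissible at step $t$. In each round of that step except the last, $\mathbb P(\hat\lambda>2\lambda)\le4m\exp(-4L)$.*

*Proof.* Condition on the array at the start of step $\max(t-\ell+1,0)$. Let $\nu$ be the average of the conditional laws of the states $X_{t,i}$. By Theorem 1(a), $\nu\in\mathcal P_{t,\ell}$. Write $A_k=\frac N2\Sigma_{t,k}(\nu)+\lambda I$.

Apply (4) to $w^\top\phi_t(x,\cdot)$ and take norms in $L^2(\nu\otimes dy)$. Translation invariance gives $\Sigma_{t,k}(\nu)\preceq4\Sigma_{t,k+1}(\nu)$, and hence $A_k\preceq4A_{k+1}$.

Fix a team and a level $k\le L$. Let $h$ be $h_{t,k}$ evaluated at a chain's state and level-$k$ centre, and put

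$$F=\mathbf 1\{\text{the chain is in the team}\}\,A_k^{-1/2}hh^\top A_k^{-1/2}.$$

By (11), $0\preceq F\preceq\rho I$. By Theorem 1(a), $\bar S=I-\lambda A_k^{-1}$. Lemma 2 shows that the team's Gram matrix $M$ at level $k$ satisfies

$$\tfrac12A_k\preceq M+\lambda I\preceq\tfrac32A_k,$$

except with probability $2m\exp(-4L)$.

Use this for the senders, at level $k$, and for the receivers, at level $k'\in\{k,k+1\}$. When both bounds hold,

$$M_{\mathsf S}\preceq\tfrac32A_k\preceq6A_{k'}\preceq12(M_{\mathsf R}+\lambda I),$$

and every receiver satisfies $h_i^\top(M_{\mathsf R}+\lambda I)^{-1}h_i\le2h_i^\top A_{k'}^{-1}h_i\le2^{-10}/L$. Thus $\lambda$ satisfies (5). So does every larger value, including a grid point in $[\lambda,2\lambda]$. $\square$

We can now prove the main result.

**Theorem 4.** *Under Assumption 1, let $\lambda_t$ be admissible at step $t$ for each $t$. There is an absolute constant $C_0$ such that, for every choice of rewards,*

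$$\mathbb E(\widehat R_N-\mathbb ER)^2\le\sum_{t<T}\ \inf_{w\in\mathbb R^m}\Big\{\frac{50}N\,\mathbb E\big[(Q_t-w^\top\phi_t)^\circ(X_t,U_t)^2\big]+\frac{C_0L\lambda_t}{N^2}\|w\|^2\Big\}.$$

*Proof.* Let $D_t(g)=\sum_ig^\circ(X_{t,i},U_{t,i})$. By Theorem 1(a), $D_t(g)$ has mean zero given the array at the start of step $t$. Hence (1) yields

$$\mathbb E(\widehat R_N-\mathbb ER)^2=N^{-2}\sum_t\mathbb ED_t(Q_t)^2.$$

Fix $t$ and $w$, and put $v=w^\top\phi_t$. Then $D_t(Q_t)^2\le2D_t(Q_t-v)^2+2D_t(v)^2$. Theorem 1(b) bounds the first term as required. It remains to show that $\mathbb ED_t(v)^2=O(L\lambda_t\|w\|^2)$, where implied constants in this proof are absolute.

Use the martingale of Theorem 1 with $F=v^\circ(X_t,U_t)$. It stays at zero through Stage 1 of step $t$, because the initial arc is the whole circle. It equals $D_t(v)$ at the end of that step. For a pending sign, $\partial F_i=w^\top h_i$.

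Consider a round other than the last, and let $M=M_{\mathsf R}+\hat\lambda I$. If $\chi_j=1$, then (9) becomes

$$K_j=w^\top h_j-w^\top M_{\mathsf R}M^{-1}h_j=\hat\lambda\,w^\top M^{-1}h_j.$$

By (5),

$$\sum_{j:\chi_j=1}K_j^2\le\hat\lambda^2w^\top M^{-1}M_{\mathsf S}M^{-1}w\le16\hat\lambda^2w^\top M^{-1}w\le16\hat\lambda\|w\|^2.$$

Lemma 3, (8) and Assumption 1 give

$$\mathbb E\hat\lambda\le2\lambda_t+8m\max(N,2^{10}L)\exp(-4L)=2\lambda_t+O(2^{-L}).$$

If $\chi_j=0$, then $K_j^2\le\|w\|^2$. By (7), these senders contribute at most $2N^2\exp(-2L)\|w\|^2=O(2^{-L}\|w\|^2)$ in expectation.

In the last round and in Stage 3, the Lipschitz condition bounds each $|K_j|$ and each final increment by $\beta2^{-L}\|w\|$. Together they contribute at most $2N\beta^24^{-L}\|w\|^2\le2^{-L}\|w\|^2$.

Summing over the $2L+2$ rounds and using $\lambda_t\ge2^{-L}$ completes the proof. $\square$

Up to a constant, the first term is the variance left by a linear critic used as a control variate. The sampler never fits that critic, and its approximation error causes no bias. The second term is the cost of rounding. It is of order $L^3/N^2$ in general, but only $L2^{-L}/N^2$ when the features are well covered.

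**Remark 1.** Condition (11) reduces to standard feature coverage in the following case. Let $\varphi$ be state features with $\|\varphi\|\le1$ and $\varphi(x)^\top(\mathbb E_\nu\varphi\varphi^\top)^{-1}\varphi(x)\le\Gamma$ for all $x$ and all $\nu\in\mathcal P_{t,\ell}$. Take $\phi_t=n^{-1/2}\varphi(x)\otimes(\cos\pi lu)_{l=1}^n$. Since $\Delta_k$ sends $\cos\pi lu$ to a multiple of $\sin2\pi ly$, orthogonality and Cauchy–Schwarz bound the left side of (11) by $4n\Gamma/N$. Thus $2^{-L}$ is admissible once $N\ge2^{18}n\Gamma\ell L^2$. If every $Q_t^\circ$ lies in the span of fixed features of this kind, taking $L$ proportional to $\sqrt N$ gives MSE $\exp(-\Omega(\sqrt N))$.

### 4.2 Smooth Value Functions

Fix integers $r,d\ge1$. In this subsection, constants $C,C_1,C_2$ depend only on $r$ and $d$. For a function on a cube, let $\|f\|_r$ be the largest supremum norm of its partial derivatives of order at most $r$ in each variable, including $f$ itself. These derivatives are required to be continuous. For a vector function, put $\|f\|_r^2=\sum_a\|f_a\|_r^2$.

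**Assumption 2 (smoothness).** Known maps assign to each $x\in\mathcal X_t$ a position $z\in[0,1]^{d_t}$ and a mark $e\in\mathbb R^{q_t}$, where $0\le d_t\le d$, $1\le q_t\le q$ and $\|e\|\le1$. Moreover, $Q_t(x,u)=e^\top f_t(z,u)$ with $\|f_t\|_r\le B_t$. We write $B^2=\sum_tB_t^2$.

**Assumption 3 (coverage).** There are $\kappa\ge1$ and an integer $\ell\ge1$ such that

$$\mathbb E_\nu\big[(e^\top g(z))^2\big]\ge\kappa^{-1}\int\|g(z)\|^2dz$$

for all $t$, all $\nu\in\mathcal P_{t,\ell}$ and all bounded measurable $g$.

In the basic case $e=1$, and Assumption 3 says that the law of the position dominates $\kappa^{-1}$ times Lebesgue measure. For example, suppose that each transition uses $d_u$ seeds and has a density of at least $1/\kappa$ on a cube. Then the assumption holds with $\ell=2d_u$, whatever the horizon. Marks will hold eligibility traces in Section 5.

We use sparse-grid features (Bungartz & Griebel, 2004). Let $\mathcal V_j$ be the continuous piecewise polynomials of degree at most $r$ on the mesh $2^{-j}$ of $[0,1]$. For $D\le d+1$ and $\mathbf j\in\mathbb N_0^D$, put

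$$|\mathbf j|=\sum_aj_a,\qquad\mathcal V_{\mathbf j}=\bigotimes_a\mathcal V_{j_a},\qquad\mathcal H_n=\sum_{|\mathbf j|\le n}\mathcal V_{\mathbf j}.$$

The last variable is the seed, and $\Delta_k$ acts on it.

**Lemma 5.** *There is $C_1\ge1$ such that, with $\Theta_n=C_12^n(n+1)^d$, all $v\in\mathcal H_n$ and all $k\ge0$ satisfy*

$$\sup|\Delta_kv|^2\le\Theta_n\iint|\Delta_kv|^2\,dz\,dy.$$

*Proof.* Say that a function space has constant $\Theta$ if $\sup|v|^2\le\Theta\int v^2$ on it. The best constant is the supremum of the sum of squares of an orthonormal basis. Hence constants multiply under tensor products and add under orthogonal sums. Piecewise polynomials of bounded degree on a one-dimensional mesh $\eta$ have constant $C/\eta$.

We first show that $\Delta_k\mathcal V_j$ has constant $C2^j$. For $v\in\mathcal V_j$, the function $\tilde v$ is continuous and piecewise polynomial on the mesh $\eta=2^{-j-1}$ of $\mathbb T$. If $a_k\ge\eta/2$, then $\Delta_kv$ is piecewise polynomial of degree at most $r+1$ on the mesh $\eta/2$, and the claim follows.

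Otherwise $a_k\le\eta/4$. We have $\Delta_kv=\frac{a_k}2\,\tilde v'*\varrho$, where $\varrho$ is the triangular probability density on $[-a_k,a_k]$. Choose a cell on which $|\tilde v'|$ has the largest supremum, and let $p$ be the polynomial equal to $\tilde v'$ there. On the middle half of this cell, $\tilde v'*\varrho=p*\varrho$. After rescaling the cell to $[0,1]$, the map $p\mapsto p*\varrho$ is unit triangular with bounded entries in the monomial basis. Its inverse is therefore uniformly bounded. Equivalence of norms on polynomials gives

$$\sup|\tilde v'*\varrho|^2\le\sup_{\text{cell}}|p|^2\le\frac C\eta\int_{\text{middle half}}|p*\varrho|^2\le\frac C\eta\int_{\mathbb T}|\tilde v'*\varrho|^2,$$

which proves the claim.

Now let $\mathcal W_j=\mathcal V_j\ominus\mathcal V_{j-1}$ in $L^2$, with $\mathcal V_{-1}=\{0\}$. The space $\Delta_k\mathcal H_n$ is the orthogonal sum of

$$\mathcal W_{j_1}\otimes\dots\otimes\mathcal W_{j_{D-1}}\otimes\Delta_k\mathcal V_{n-j_1-\dots-j_{D-1}}$$

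over $j_1+\dots+j_{D-1}\le n$. There are at most $(n+1)^d$ summands, and each has constant $C2^n$. $\square$

**Lemma 6.** *There is a map $\varphi$ on $[0,1]^D$ with at most $C\Theta_n$ coordinates, all in $\mathcal H_n$, that satisfies $\|\varphi\|\le1$ and is $C2^n$-Lipschitz. For every scalar $f$ with $\|f\|_r<\infty$, some vector $w$ satisfies*

$$\|w\|\le C\|f\|_r,\qquad\|f-w^\top\varphi\|_\infty\le C2^{-rn}(n+1)^d\|f\|_r.$$

*Proof.* Let $I_j$ be interpolation onto $\mathcal V_j$ at $r+1$ equally spaced nodes per cell, including the endpoints. Put $\Pi_0=I_0$ and $\Pi_j=I_j-I_{j-1}$. Then $\|\Pi_0g\|_\infty\le C\|g\|_\infty$, and Taylor's theorem gives $\|\Pi_jg\|_\infty\le C2^{-rj}\|g^{(r)}\|_\infty$ for $j\ge1$. An operator in one variable commutes with derivatives in the others. Hence $\Pi_{\mathbf j}=\bigotimes_a\Pi_{j_a}$ satisfies

$$\|\Pi_{\mathbf j}f\|_\infty\le C2^{-r|\mathbf j|}\|f\|_r.$$

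The series $\sum_{\mathbf j}\Pi_{\mathbf j}f$ converges uniformly to $f$, and its tail over $|\mathbf j|>n$ obeys the stated error bound.

For each $|\mathbf j|\le n$, include in $\varphi$ the nodal basis of $\mathcal V_{\mathbf j}$, multiplied by $2^{-|\mathbf j|/4}/C$. Each basis has at most $C2^{|\mathbf j|}$ members, of which boundedly many are nonzero at any point. Since $\sum_{\mathbf j}2^{-|\mathbf j|/2}<\infty$, the claims about $\varphi$ follow. Expanding each $\Pi_{\mathbf j}f$ in its nodal basis gives

$$\|w\|^2\le C\|f\|_r^2\sum_{\mathbf j}2^{(3/2-2r)|\mathbf j|}\le C\|f\|_r^2.\qquad\square$$

**Theorem 7.** *Given $N,r,d,q,\kappa,\ell$ and the position and mark maps, there are features and a depth $L\le C\log(Nq)$ with the following properties. Let $\alpha=2r(d+2)+2d$.*

*(a) Under Assumptions 2 and 3,*

$$\mathbb E(\widehat R_N-\mathbb ER)^2\le CB^2(\kappa\ell)^{2r}\,\frac{L^\alpha}{N^{1+2r}}.$$

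*(b) Under Assumption 2 alone, the same bound holds with the additional term $CB^2L^3/N^2$.*

*Proof.* Take $L=\lceil C_2\log_2(Nq)\rceil$. Let $n$ be the largest nonnegative integer with

$$2^{17}\kappa\ell L^2\Theta_n\le N.\tag{12}$$

If none exists, then $\kappa\ell L^2\ge N/C$, and Theorem 4 with zero features and $w=0$ proves both claims.

Otherwise use $\phi_t=e\otimes\varphi(z,u)$, with $\varphi$ from Lemma 6, padded with zeros to a common length. Since $\Theta_n\le N$, we have $m\le CqN$ and $\beta\le CN$. For $C_2$ large enough, Assumption 1 holds, $2^L\ge N^{2r}$ and $L\ge n+2$.

Maximality of $n$ gives $2^{-n}\le C\kappa\ell L^{d+2}/N$. Applying Lemma 6 to each coordinate of $f_t$, we obtain $w_t$ with

$$\|w_t\|\le CB_t,\qquad\|Q_t-w_t^\top\phi_t\|_\infty^2\le CB_t^2(\kappa\ell/N)^{2r}L^\alpha.$$

Theorem 4 with $\lambda_t=2^{16}L^2$ now gives (b).

For (a), write any $w^\top\phi_t$ as $e^\top v(z,u)$, where the coordinates of $v$ lie in $\mathcal H_n$. Apply Lemma 5, and then Assumption 3 for each fixed $y$. For every $\nu\in\mathcal P_{t,\ell}$, this gives

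$$\sup(w^\top h_{t,k})^2\le\Theta_n\iint\|\Delta_kv\|^2dz\,dy\le\kappa\Theta_n\,w^\top\Sigma_{t,k}(\nu)w.$$

For positive definite $A$, we have $h^\top A^{-1}h=\sup_{w\ne0}(w^\top h)^2/(w^\top Aw)$. The left side of (11) is therefore at most $2\kappa\Theta_n/N$. By (12), $\lambda_t=2^{-L}$ is admissible, and Theorem 4 gives (a). $\square$

The dimension affects only the constant and the logarithm. For fixed $\kappa$ and $\ell$, the horizon enters only through $B^2$, just as it does in the Monte Carlo bound $B^2/N$. Already $r=1$ gives the exponent three. Without coverage, and with the other parameters fixed, the error is $O(N^{-2}\log^3N)$ in every dimension.

**Remark 2.** The cubic arithmetic cost can be traded against the rate. Split the chains into independent arrays of size about $N^\eta$, where $0<\eta\le1$. Up to logarithms, a step then costs $N^{1+2\eta}$ operations, and the MSE in (a) is $N^{-1-2r\eta}$. For infinitely smooth value functions, every polynomial rate is thus available at a cost exponent arbitrarily close to one.

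### 4.3 Lower Bounds

Every randomized, possibly adaptive, algorithm that estimates $\int_0^1f$ from $N$ values has worst-case MSE $\Omega(N^{-1-2r})$ over $\|f\|_r\le1$ (Bakhvalov, 1959). This is the case $T=1$ of our problem, so the exponent in Theorem 7(a) is optimal among all algorithms. The next theorem shows that the exponent in Theorem 7(b) is optimal among exact couplings, however large $r$ is.

**Theorem 8.** *Fix $r\ge1$, $\eta>0$ and an integer $T\ge(4r+2)/\eta$. Let $X_0=0$ and $X_{t+1}=(X_t+U_t)/2$. For every sufficiently large $N$, there is a terminal reward satisfying Assumption 2 with $B_t\le(2r+1)!$ such that every exact coupling has*

$$\mathbb E(\widehat R_N-\mathbb ER)^2\ge N^{-2-\eta}/C,$$

*where $C$ depends only on $r$ and $T$.*

*Proof.* We have $X_T=\sum_{t<T}2^{t-T}U_t$. For $\delta\le2^{-T}$, the event $X_T\le\delta$ is a simplex inside the cube of seeds. Its probability is $A_T\delta^T$ for a constant $A_T>0$. Choose $\delta$ so that this probability equals $1/(2N)$, and let $R=(\delta-X_T)_+^{2r+1}$. Each $Q_t$ is an average of this function of $X_T$ composed with affine maps whose slopes are at most one. This gives the bound on $B_t$.

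In any exact coupling, the union bound shows that with probability at least $1/2$ no chain ends below $\delta$. On that event $\widehat R_N=0$, whereas

$$\mathbb ER\ge(\delta/2)^{2r+1}\,\mathbb P(X_T\le\delta/2)=\frac{(\delta/2)^{2r+1}}{2^{T+1}N}.$$

The MSE is therefore at least $\frac12(\mathbb ER)^2\ge N^{-2-(4r+2)/T}/C$. $\square$

The obstruction is a region visited by less than one chain on average that is still wide enough to support a smooth reward. Coverage rules out such regions.

## 5 Natural Policy Gradient with Carry Sampling

Consider a Markov decision process with states in $[0,1]^{d_s}$, actions in $[0,1]^{d_a}$, reward $c(s,a)$ and discount factor $\gamma\in(0,1)$. Let $\pi_\theta$ be a continuously differentiable family of policy densities. Fix $\theta$, and write $\psi=\nabla_\theta\log\pi_\theta$, $\psi_j=\psi(s_j,a_j)$ and $\zeta_j=\sum_{i<j}\psi_i$. The gradient of the expected discounted return $J$ and the Fisher matrix are

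$$\nabla J=\mathbb E\sum_{j\ge0}\gamma^jc(s_j,a_j)\,\zeta_{j+1},\qquad G=(1-\gamma)\,\mathbb E\sum_{j\ge0}\gamma^j\psi_j\psi_j^\top.\tag{13}$$

**Assumption 4.** The initial density $\mu$, the policy density and the transition density $p$ are positive. These functions, $c$ and $\psi$ are of class $C^{r_*}$ on their closed cubes, where $r_*=r(2d_s+d_a)$. States and actions are generated by inverting conditional distribution functions one coordinate at a time. Finally, $G\succeq\lambda_{\min}I$ with $\lambda_{\min}>0$.

Let $\widehat g$ and $\widehat G$ be the plain array averages corresponding to (13), with the sums truncated to $j<H$. Put $\widehat w=\widehat G^{-1}\widehat g$ if $\widehat G\succeq\lambda_{\min}I/2$, and $\widehat w=0$ otherwise.

**Theorem 9.** *Under Assumption 4, a single carry-sampled array of $N$ exact on-policy trajectories, of length $H=O(\log N)$, satisfies*

$$\mathbb E\big\|\widehat w-G^{-1}\nabla J\big\|^2\le C\,\frac{(\log N)^{\alpha'}}{N^{1+2r}}.$$

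*Here $C$ is independent of $N$, and $\alpha'$ depends only on $r,d_s,d_a$.*

*Proof.* Constants in this proof may depend on the model and on $r$. The initial state uses $d_s$ steps. Period $j$ uses $d_a+d_s$ steps to produce $(a_j,s_{j+1})$, and collects its reward at the last of them. Thus $T\le CH$.

During the initial steps, the position consists of the seeds drawn so far. During period $j$, it consists of $s_j$ and the seeds already drawn in that period, so we may take $d+1=2d_s+d_a$. The state also stores $\zeta_j$. The mark is $1$ through period zero, and afterwards it is

$$e=\frac{(1,\zeta_j)}{1+H\sup\|\psi\|}.$$

*Smoothness.* Consider the sum defining $\widehat g$. Given $(s_j,\zeta_j)=(s,\zeta)$, its expected remainder from period $j$ onward has the form $\zeta V_j(s)+\bar V_j(s)$. Both functions are bounded by $C\gamma^j$ and vanish for $j=H$. They satisfy

$$V_j(s)=\iint\big[\gamma^jc+V_{j+1}(s')\big]\,\pi_\theta\,p\;da\,ds',$$

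$$\bar V_j(s)=\iint\big[\psi\,(\gamma^jc+V_{j+1}(s'))+\bar V_{j+1}(s')\big]\,\pi_\theta\,p\;da\,ds'.$$

The variable $s$ enters only through $c,\psi,\pi_\theta$ and $p$. Hence the $C^{r_*}$ norms of $V_j$ and $\bar V_j$ are also at most $C\gamma^j$.

At the last step of period $j$, the $Q$-function is

$$(\zeta+\psi(s,a))\big(\gamma^jc(s,a)+V_{j+1}(s')\big)+\bar V_{j+1}(s').$$

By positivity of the densities and the implicit function theorem, $a$ and $s'$ are $C^{r_*}$ functions of $s$ and the seeds. The $Q$-functions at earlier steps of the period are obtained by integrating out seeds. The initial steps are treated in the same way, using $\bar V_0$. Since $r_*=r(d+1)$, Assumption 2 holds for each coordinate of $\widehat g$, with $B^2\le CH^2$. The same argument without $\zeta$ applies to each entry of $\widehat G$.

*Coverage.* Take $\ell=T$, so that only the true laws matter. Through period zero, coverage follows from $\min\mu>0$. For $j\ge1$, the conditional density of $s_j$ given $\zeta_j$ is at least $\min p$, and the later seeds are independent and uniform. Therefore

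$$\mathbb E(e^\top g(z))^2\ge(\min p)\int g(z)^\top\mathbb E[ee^\top]g(z)\,dz.$$

The scores are martingale differences, so $\mathbb E\zeta_j=0$ and $\mathbb E\zeta_j\zeta_j^\top\succeq\mathbb E\psi_0\psi_0^\top$. Every $s_i$ has density at most $C\mu$, which gives $\mathbb E\psi_0\psi_0^\top\succeq G/C$. Hence $\mathbb E[ee^\top]\succeq I/(CH^2)$, and Assumption 3 holds with $\kappa=CH^2$.

*Error bound.* Choose $H=O(\log N)$ so that the truncation biases, which are $O(H\gamma^H)$, are $O(N^{-r-1})$. The features in Theorem 7 do not depend on the rewards, so that theorem applies to every entry using the same array. We obtain

$$\mathbb E\|\widehat g-\nabla J\|^2+\mathbb E\|\widehat G-G\|^2\le C(\log N)^{\alpha'}N^{-1-2r}.$$

Let $w^*=G^{-1}\nabla J$. If $\widehat G\succeq\lambda_{\min}I/2$, then $\widehat w-w^*=\widehat G^{-1}[(\widehat g-\nabla J)-(\widehat G-G)w^*]$. Otherwise $\widehat w=0$ and $\|\widehat G-G\|\ge\lambda_{\min}/2$. In both cases,

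$$\|\widehat w-w^*\|\le\frac2{\lambda_{\min}}\big(\|\widehat g-\nabla J\|+\|\widehat G-G\|\,\|w^*\|\big).$$

Squaring and taking expectations completes the proof. $\square$

Up to logarithms, root mean squared error $\varepsilon$ therefore costs $\varepsilon^{-2/(2r+1)}$ transitions, compared with $\varepsilon^{-2}$ for the same estimator on independent trajectories. The target is the true natural gradient. The bound assumes no access to $Q$ and contains no Bellman residual or regularization floor.

## 6 Conclusion

We determined the best exponents that coupling alone can guarantee for averages of exact trajectories with smooth value functions. The exponent is $1+2r$ under coverage and two without it, in every dimension, and one sampler attains both up to logarithms. Higher orders become possible because rounding errors are passed to successively finer digits.

These results concern a new sampler and do not determine the rate of sorted Array-RQMC. They require control of the simulator's seeds. Our constants are large and we report no experiments, so the sample sizes at which the method becomes useful remain to be studied.

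## References

R. Alweiss, Y. P. Liu, and M. Sawhney. Discrepancy minimization via a self-balancing walk. In *STOC*, 2021.

Anonymous. Analysis of natural actor-critic with randomized low-discrepancy sampling. Manuscript, n.d.

S. M. R. Arnold, P. L'Ecuyer, L. Chen, Y.-F. Chen, and F. Sha. Policy learning and evaluation with randomized quasi-Monte Carlo. In *AISTATS*, 2022.

F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *Journal of Machine Learning Research*, 18, 2017.

N. S. Bakhvalov. On the approximate calculation of multiple integrals, 1959. English translation in *Journal of Complexity*, 31, 2015.

N. Bansal and H. Jiang. Quasi-Monte Carlo beyond Hardy–Krause. In *SODA*, 2025.

H.-J. Bungartz and M. Griebel. Sparse grids. *Acta Numerica*, 13, 2004.

A. Cohen, M. A. Davenport, and D. Leviatan. On the stability and accuracy of least squares approximations. *Foundations of Computational Mathematics*, 13, 2013.

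M. Cytrynbaum. The limits of experimental design: Covariate balance beyond low dimension. arXiv:2608.18057, 2026.

I. Daubechies and R. DeVore. Approximating a bandlimited function using very coarsely quantized data: A family of stable sigma-delta modulators of arbitrary order. *Annals of Mathematics*, 158, 2003.

J.-C. Deville and Y. Tillé. Efficient balanced sampling: The cube method. *Biometrika*, 91, 2004.

J. Dick. Higher order scrambled digital nets achieve the optimal rate of the root mean square error for smooth integrands. *Annals of Statistics*, 39, 2011.

J. Du, J. Dick, Z. Pan, and H. Zhu. Fixed-horizon error rates for Array-RQMC Metropolis–Hastings. arXiv:2610.36431, 2026.

E. Ercan. Vector balancing in convex order. arXiv:2609.38228, 2026.

M. Gerber and N. Chopin. Sequential quasi Monte Carlo. *Journal of the Royal Statistical Society, Series B*, 77, 2015.

C. Harshaw, F. Sävje, D. A. Spielman, and P. Zhang. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *Journal of the American Statistical Association*, 119, 2024.

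V. N. P. Ho and A. B. Owen. Walk on spheres and Array-RQMC. arXiv:2605.12844, 2026.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

S. M. Kakade. A natural policy gradient. In *Advances in Neural Information Processing Systems*, 2001.

P. L'Ecuyer, C. Lécot, and B. Tuffin. A randomized quasi-Monte Carlo simulation method for Markov chains. *Operations Research*, 56, 2008.

P. L'Ecuyer, D. Munger, C. Lécot, and B. Tuffin. Sorting methods and convergence rates for Array-RQMC: Some empirical comparisons. *Mathematics and Computers in Simulation*, 143, 2018.

Y. Li, W. Wang, K. Deng, and J. S. Liu. Stratification and optimal resampling for sequential Monte Carlo. *Biometrika*, 109, 2022.

F. Portier and J. Segers. Monte Carlo integration with a growing number of control variates. *Journal of Applied Probability*, 56, 2019.

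J. A. Tropp. Freedman's inequality for matrix martingales. *Electronic Communications in Probability*, 16, 2011.

R. J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 8, 1992.
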